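\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jam}{\mathrm{jam}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\fc}{\mathrm{fc}}
\newcommand{\pc}{\mathrm{pc}}

\begin{document}
\title{A Short Proof of the Mean-Drift Criterion for Ramp Control under Stochastic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramp meters must keep queues bounded even when highway capacity changes at random. Tang, Jin, Kurzhanskiy and Amin studied this problem in a cell transmission model with constant demands, affine metering, and capacities driven by an irreducible finite Markov chain. They showed that a negative mean drift $\bar D$ bounds the long-run average of the expected total queue by $d/|\bar D|$, with $d$ independent of the controller. We give a simpler proof. After an elementary estimate on the densities, one exchange of the order of integration handles both the mainline traffic and the capacity fluctuations. This step replaces the mode-dependent Lyapunov function, the linear system for its coefficients, the infinitesimal generator, and the Foster--Lyapunov criterion. The proof covers every initial condition and gives $d$ explicitly. It applies whenever each metering rate is a nonnegative, nonincreasing Lipschitz function of the local density.
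\end{abstract}

\section{Introduction}

\subsection{Motivation}
A ramp meter protects the mainline by holding vehicles back, so it creates a queue of its own. When capacity is random, periods of overload may be unavoidable, and one needs to know whether the queues recover between them. Tang, Jin, Kurzhanskiy and Amin \cite{tjka} gave a test for this. For each buffer and each capacity mode, they maximize a weighted net flow over a compact set of states in which that buffer is nonempty. They average these maxima over the modes and call the largest average the \emph{mean drift}. Their main theorem bounds the queues when the mean drift is negative, and their controllers are chosen to minimize it.

The test depends on the mode process only through its stationary distribution. Its proof, however, builds a Lyapunov function from the individual transition rates and applies the stability theory of continuous-time Markov processes. In this paper we derive the theorem from a simpler fact. A queue changes at a bounded rate, so its time-averaged correlation with a signal stays bounded whenever the expected future integrals of that signal are bounded.

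\subsection{Related work}
The traffic model extends the cell transmission model of Daganzo \cite{daganzo}. Jin and Amin \cite{ja} analyzed it with Markovian capacities and fixed ramp inflows. They combined a globally attracting rectangle of densities with the Foster--Lyapunov theory of Meyn and Tweedie \cite{mt}. Our density estimate is a counterpart of their Proposition~1 for metered ramps. Tang and Jin \cite{tj} used density-dependent weights, truncated to $[0,1]$, for flow networks. The closest proof to ours, and the only earlier proof of the theorem that we know, is the one in \cite{tjka}. We keep its density boundaries, its integrated weights, and its quadratic form in the queues.

The probabilistic step also has precedents. Quadratic forms are a standard source of queue bounds; see Kumar and Meyn \cite{km}. Mou and Maguluri \cite{mm} bound the correlation between a discrete-time queue and its Markovian input by expanding the queue into past increments and using geometric mixing. We use that idea in continuous time, expand all the way back to time zero, and apply it to the mainline terms as well. Conditional expectations of future centered inputs also underlie Kushner's perturbed Lyapunov functions (see \cite{bk}) and the relative arrivals of Grosof, Hong and Harchol-Balter \cite{ghh}. We need only a bound on such an expectation, and never differentiate it.

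\subsection{Our contributions}
We consider two questions about the criterion of \cite{tjka}:
\begin{enumerate}
\item[(i)] Can it be proved without stability theory for the joint process of modes, queues and densities?
\item[(ii)] Can the same argument reach every initial condition, with an explicit constant that does not involve the controller?
\end{enumerate}

For (i), we collect the capacity fluctuations and the changes in mainline traffic into one signal and apply Fubini's theorem. The only result about Markov processes that we use is the exponential convergence of an irreducible finite chain.

For (ii), we replace the invariant set of \cite{tjka} by a scalar differential inequality that holds from any initial state. The constant is given in \eqref{eq_d}. Of the metering rates we require only that they be nonnegative, nonincreasing and Lipschitz in the local density.

Section~\ref{sec_model} fixes the model. Section~\ref{sec_lo} states the two-cell case, and Section~\ref{sec_co} states the main theorem and its partially coordinated variant. The theorems are numbered as in \cite{tjka}. Section~\ref{sec_end} concludes, and the appendices contain the proofs.

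\section{Modeling and formulation}\label{sec_model}

\subsection{Stochastic traffic model}
We use the model of \cite{tjka}. For $k=1,\dots,K$, cell $k$ has positive length $l_k$, free-flow speed $v_k$, wave speed $w_k$ and jam density $n_k^{\jam}$. A fraction $\beta_k\in[0,1]$ of its outflow enters the next cell, and $\beta_K=0$. The cell is also fed by buffer $k$, which has discharge capacity $U_k>0$ and constant demand $\alpha_k\in[0,U_k]$. The \emph{mode} $S(t)$ is an irreducible continuous-time Markov chain on a finite set $\mathcal S$, with transition matrices $P(t)$ and stationary distribution $p$. A state $\phi=(s,q,n)$ consists of a mode, queues $q_k\ge0$ and densities $n_k\in[0,n_k^{\jam}]$.

In mode $s$, cell $k$ has capacity $F_{k,s}\ge0$. Let $F_k^{\min}$ and $F_k^{\max}$ be its extreme values over the modes. The critical density $n_k^c:=F_k^{\max}/v_k$ and the receiving flow $\sigma_k(x):=w_k(n_k^{\jam}-x)$ are assumed, as in \cite{tjka}, to satisfy
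\begin{equation}\label{eq_fun}
\sigma_k(n_k^c)\ge F_k^{\max}.
\end{equation}

A \emph{control policy} $\mu$ consists of nonincreasing Lipschitz functions $\mu_k:[0,n_k^{\jam}]\to\mathbb R_{\ge0}$ for $k=2,\dots,K$. This includes the affine policies $u_k-\kappa_kn_k$ of \cite{tjka}. Metering rates are nonnegative there too, so the affine formula is cut off at zero where necessary. The largest possible discharge of each buffer is the nonincreasing function
\[
a_1:=\min\{U_1,\sigma_1\},\qquad a_k:=\min\{U_k,\sigma_k,\mu_k\}\quad(k\ge2).
\]
The flows out of buffer $k$ and cell $k$ are
\[
r_k:=\begin{cases}\min\{\alpha_k,a_k(n_k)\}&q_k=0,\\ a_k(n_k)&q_k>0,\end{cases}
\qquad
f_k:=\min\Big\{v_kn_k,\ F_{k,s},\ \frac{\sigma_{k+1}(n_{k+1})-r_{k+1}}{\beta_k}\Big\}.
\]
Throughout, a term divided by $\beta_k=0$ is omitted from its minimum, and a term multiplied by $\beta_0$ is zero. The total inflow of cell $k$ is therefore
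\begin{equation}\label{eq_in}
I_k:=\beta_{k-1}f_{k-1}+r_k
=\min\big\{\beta_{k-1}\min\{v_{k-1}n_{k-1},F_{k-1,s}\}+r_k,\ \sigma_k(n_k)\big\}.
\end{equation}
Set $G_k:=\alpha_k-r_k$ and $H_k:=(I_k-f_k)/l_k$. Since $\alpha_k,r_k\in[0,U_k]$ and $I_k,f_k\in[0,\sigma_k(0)]$,
\begin{equation}\label{eq_speed}
|G_k|\le U_k,\qquad |l_kH_k|\le w_kn_k^{\jam}.
\end{equation}
The traffic process $\Phi(t)=(S(t),Q(t),N(t))$ starts from a given state and is adapted to the history $\mathcal F_t$ of the mode. The paths of $Q$ and $N$ are absolutely continuous, with $\dot Q=G(\Phi)$ and $\dot N=H(\Phi)$ almost everywhere. Our results hold for every such process. Relations involving time derivatives are understood to hold almost everywhere.

The criterion uses three density boundaries for each cell. Define, for $k=1,\dots,K$ in turn, $c_k:=\beta_{k-1}\min\{v_{k-1}\underline n_{k-1},F_{k-1}^{\min}\}$ and
\begin{subequations}\label{eq_low}
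\begin{align}
v_k\underline n_k&=\min\{c_k+\alpha_k,\ F_k^{\max}\},\label{eq_low0}\\
v_k\hat n_k&=\min\{c_k+a_k(\hat n_k),\ F_k^{\max}\}.\label{eq_low1}
\end{align}
\end{subequations}
By continuity and monotonicity, \eqref{eq_low1} has exactly one solution in $[0,n_k^c]$. It is the boundary written with a wavy underline in \cite{tjka}, and \eqref{eq_fun} gives $v_1\hat n_1=\min\{U_1,F_1^{\max}\}$. Next define $\tilde n_k$, for $k=K,\dots,1$ in turn, by
\begin{equation}\label{eq_up}
\sigma_k(\tilde n_k)=\min\Big\{F_k^{\min},\frac{R_{k+1}}{\beta_k}\Big\},\qquad
R_{k+1}:=\min_{[\underline n_{k+1},\,\tilde n_{k+1}]}(\sigma_{k+1}-a_{k+1}).
\end{equation}
By \eqref{eq_fun}, we have $\underline n_k,\hat n_k\le n_k^c\le\tilde n_k$. We write
\[
\mathcal N_k(q_k):=\begin{cases}[\underline n_k,\tilde n_k]&q_k=0,\\ [\hat n_k,\tilde n_k]&q_k>0.\end{cases}
\]

\subsection{Problem formulation}
The highway is \emph{stable} if
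\[
\bar Q:=\limsup_{T\to\infty}\frac1T\int_0^T\E\Big[\sum_{k=1}^KQ_k(t)\Big]\dd t
\]
has a finite bound that is the same for all initial conditions.

Let $\gamma_{k,k}:=1$, and let $\gamma_{j,k}=\gamma_{k,j}:=\beta_j\cdots\beta_{k-1}$ for $j<k$. The weights of \cite{tjka} are $\rho_1\equiv1$ and, for $j\ge2$,
\begin{equation}\label{eq_rho}
\rho_j(x):=\frac{x-\underline n_j}{\tilde n_j-\underline n_j}.
\end{equation}
As there, using this ratio presupposes $\underline n_j<\tilde n_j$. The \emph{weighted net flow} for buffer $k$ is
\begin{equation}\label{eq_D}
D_k(\phi):=\sum_{j=1}^K\gamma_{j,k}\big(G_j(\phi)+l_j\rho_j(n_j)H_j(\phi)\big),
\end{equation}
and it is tested on the compact set
\[
\mathcal E_k:=\big\{(q,n):\ q\in\{0,1\}^K,\ q_k=1,\ n_j\in\mathcal N_j(q_j)\text{ for all }j\big\}.
\]

Our task is to turn a negative average of these net flows into a bound on $\bar Q$. The constant in that bound involves
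\[
\theta:=\max_{s\in\mathcal S}\int_0^\infty\sum_{s'\in\mathcal S}|P_{s,s'}(t)-p_{s'}|\dd t.
\]
All entries of $P(1)$ are positive, so $P(1)$ contracts $\ell^1$ distances between probability vectors by a factor less than one. Hence the integrand decays exponentially and $\theta<\infty$. We set
\begin{equation}\label{eq_d}
B:=\sum_{j=1}^Kl_jn_j^{\jam}+\theta\sum_{j=1}^K\big(U_j+w_jn_j^{\jam}\big),
\qquad d:=B\sum_{k=1}^KU_k.
\end{equation}
Neither constant depends on $\mu$ or on the initial condition.

\section{Localized control}\label{sec_lo}

\subsection{Main result}
A single merge corresponds to $K=2$. Here the density of the first cell can be fixed in the test. Let
\[
\mathcal E_1^{\lo}:=\{(q,n)\in\mathcal E_1:n_1=\hat n_1\},\qquad
\mathcal E_2^{\lo}:=\{(q,n)\in\mathcal E_2:q_1=0,\ n_1=\underline n_1\}.
\]

\begin{thm}\label{thm_lo}
In the model of Section~\ref{sec_model} with $K=2$, suppose that the control policy satisfies
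\[
\bar D^{\lo}:=\max_{k=1,2}\sum_{s\in\mathcal S}p_s\max_{(q,n)\in\mathcal E_k^{\lo}}D_k(s,q,n)<0.
\]
Then the highway is stable, and $\bar Q\le-d/\bar D^{\lo}$ for every initial condition.
\end{thm}

Appendix~\ref{app_lo} shows that this is the case $K=2$ of Theorem~\ref{thm_fc} below.

\subsection{Numerical example}
The two-cell example in \cite[Table~1]{tjka} has $w_1=w_2=25$ km/hr, jam densities of $200$ and $300$ veh/km, and buffer capacities of $4000$ and $1200$ veh/hr. Its two modes switch at rate $0.9$/hr in each direction. The integrand defining $\theta$ is then $e^{-1.8t}$, so $\theta=5/9$ hr. With cells of length $1$ km, we obtain $B=500+\frac59\cdot17700$ veh and $d\approx5.4\times10^7$ veh$^2$/hr. This constant is conservative, and we have not optimized it. For control design, what matters is that one value serves all controllers.

\section{Coordinated control}\label{sec_co}

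\subsection{Main result}
For a highway with any number of cells, write $D_{k,s}:=\max_{(q,n)\in\mathcal E_k}D_k(s,q,n)$.

\begin{thm}\label{thm_fc}
In the model of Section~\ref{sec_model}, suppose that the control policy satisfies
\[
\bar D^{\fc}:=\max_{1\le k\le K}\sum_{s\in\mathcal S}p_sD_{k,s}<0.
\]
Then the highway is stable, and $\bar Q\le-d/\bar D^{\fc}$ for every initial condition, where $d$ is the controller-independent constant in \eqref{eq_d}.
\end{thm}

The proof is in Appendix~\ref{app_fc}, and its idea is as follows. While buffer $k$ is nonempty, $\sum_j\gamma_{j,k}\dot Q_j$ is at most $\bar D^{\fc}+X_k$, up to an exponentially small error. The signal $X_k$ is a centered function of the mode minus the derivative of a bounded quantity, so its expected future integrals are bounded by $B$. In the identity
\begin{equation}\label{eq_fubini}
\int_0^TQ_kX_k\dd t=Q_k(0)\int_0^TX_k\dd t+\int_0^T\dot Q_k(\tau)\Big(\int_\tau^TX_k\dd t\Big)\dd\tau,
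\end{equation}
the right side thus has expectation at most $B(Q_k(0)+U_kT)$, however long the queue becomes. Multiplying the first inequality by $Q_k$, summing and integrating gives the theorem.

The argument also allows the weights to depend on $k$, which is what partial coordination requires. Define $D_k^{\pc}$ by \eqref{eq_D}, with weight $1$ for $j<k$ and the ratio \eqref{eq_rho} for all $j\ge k$.\footnote{For this variant, \cite{tjka} prints the ratio with an upper boundary $\bar n_j$ in place of $\underline n_j$. Since $\bar n_K=\tilde n_K$, the denominator would vanish at $j=K$. We read this as a misprint for \eqref{eq_rho}.} Let
\[
\mathcal E_k^{\pc}:=\{(q,n)\in\mathcal E_k:\ q_j=0\text{ and }n_j=\underline n_j\text{ for all }j<k\}.
\]
The corresponding set in \cite{tjka} omits the upstream coordinates on which $D_k^{\pc}$ does not depend.

\begin{thm}\label{thm_pc}
In the model of Section~\ref{sec_model}, suppose that the control policy satisfies
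\[
\bar D^{\pc}:=\max_{1\le k\le K}\sum_{s\in\mathcal S}p_s\max_{(q,n)\in\mathcal E_k^{\pc}}D_k^{\pc}(s,q,n)<0.
\]
Then the highway is stable, and $\bar Q\le-d/\bar D^{\pc}$ for every initial condition.
\end{thm}

Appendix~\ref{app_pc} supplies the few changes needed.

\subsection{Comparison with the original proof}
The proof in \cite{tjka} begins with an invariant set of queues and densities. It then shows, by a rank argument, that a linear system over the modes has a nonnegative solution. That solution supplies the coefficients of a Lyapunov function. Finally, it applies the generator of the joint process and invokes the Foster--Lyapunov criterion. Here the linear system, the generator and the criterion are replaced by \eqref{eq_fubini} and the bound on $X_k$. The only function of the queues that we differentiate is a quadratic form.

Some information about the densities is still needed, because their boundaries appear in the hypothesis. Our two lemmas provide it, and they also prove two facts that \cite{tjka} uses without proof. First, its invariance argument assumes that the meter admits the full demand at the lower density boundary. Lemma~\ref{lmm_adm} derives this from the negative mean drift. Second, it restricts attention to initial states in the invariant set, citing \cite{ja}, where the ramp inflows are fixed. Lemma~\ref{lmm_den} treats every initial state of the metered system.

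\section{Concluding remarks}\label{sec_end}
The mean-drift criterion of \cite{tjka} follows from a deterministic estimate on the densities and one exchange of integrals. The Markov property enters at a single point, the bound \eqref{eq_future} below. This suggests using the same argument for other capacity processes that satisfy such a bound. It would also be useful to sharpen $d$ enough for the theorem to predict actual queue lengths.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm_lo}}\label{app_lo}
For $K=2$,
\[
D_k=\gamma_{1,k}(\alpha_1-f_1)+\gamma_{2,k}\big(\alpha_2-r_2+\rho_2(n_2)(\beta_1f_1+r_2-f_2)\big).
\]
This does not involve $q_1$. It involves $n_1$ only through $f_1$, which is nondecreasing in $n_1$. The coefficient of $f_1$ is $\beta_1^2\rho_2-1$ for $k=1$ and $\beta_1(\rho_2-1)$ for $k=2$. Both are nonpositive on $\mathcal E_k$, so the maximum is attained at the smallest permitted $n_1$. On $\mathcal E_1$ this is $\hat n_1$. On $\mathcal E_2$ it is $\underline n_1$, with $q_1=0$, because $\alpha_1\le U_1$ gives $\underline n_1\le\hat n_1$. Thus $\bar D^{\lo}=\bar D^{\fc}$, and Theorem~\ref{thm_fc} applies. \qed

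\subsection{Proof of Theorem~\ref{thm_fc}}\label{app_fc}
We write $\eta(t)$ for a function of the form $Ce^{-\epsilon t}$. The constants $C,\epsilon>0$ depend only on the model parameters and $\mu$, and may change from one occurrence to the next. The following two deterministic lemmas are proved in Appendices~\ref{app_adm} and~\ref{app_den}.

\begin{lmm}\label{lmm_adm}
If $\bar D^{\fc}<0$, then
\begin{equation}\label{eq_adm}
a_k(\hat n_k)>\alpha_k\quad\text{and}\quad\underline n_k\le\hat n_k\qquad\text{for all }k.
\end{equation}
\end{lmm}

\begin{lmm}\label{lmm_den}
If \eqref{eq_adm} holds, then along every path, and for all $k$ and $t$, the density $N_k(t)$ lies within $\eta(t)$ of the interval $\mathcal N_k(Q_k(t))$.
\end{lmm}

By \eqref{eq_adm}, all weights lie in $[0,1]$ on every $\mathcal E_k$. We may therefore truncate them to $[0,1]$ everywhere without changing any $D_{k,s}$. Define the bounded processes
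\[
h_k(t):=\sum_j\gamma_{j,k}l_j\int_0^{N_j(t)}\rho_j(x)\dd x,\qquad
X_k(t):=D_{k,S(t)}-\sum_sp_sD_{k,s}-\dot h_k(t).
\]

The function $D_k$ is Lipschitz in $n$, and it depends on $q$ only through the set of nonempty buffers. Lemma~\ref{lmm_den} thus gives, whenever $Q_k(t)>0$,
\[
\sum_j\gamma_{j,k}\dot Q_j=D_k(\Phi)-\dot h_k\le D_{k,S(t)}-\dot h_k+\eta\le\bar D^{\fc}+X_k+\eta.
\]
After multiplication by $Q_k$, the inequality also holds when $Q_k=0$. Sum over $k$ and integrate over $[0,T]$. By the symmetry of $\gamma$, the summed left side is the derivative of the nonnegative quantity $\frac12\sum_{j,k}\gamma_{j,k}Q_jQ_k$. Also, $\int_0^\infty Q_k\eta\dd t$ has a nonrandom finite bound, since $Q_k(t)\le Q_k(0)+U_kt$. Hence
\begin{equation}\label{eq_energy}
-\bar D^{\fc}\int_0^T\sum_kQ_k\dd t\le C_0+\sum_k\int_0^TQ_kX_k\dd t,
\end{equation}
where $C_0$ is nonrandom and independent of $T$.

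For $0\le\tau\le T$, the Markov property of $S$ gives
\[
\E\Big[\int_\tau^TX_k\dd t\,\Big|\,\mathcal F_\tau\Big]
=\int_0^{T-\tau}\sum_s\big(P_{S(\tau),s}(t)-p_s\big)D_{k,s}\dd t
-\E\big[h_k(T)-h_k(\tau)\,\big|\,\mathcal F_\tau\big].
\]
We have $0\le h_k\le\sum_jl_jn_j^{\jam}$, and $|D_{k,s}|\le\sum_j(U_j+w_jn_j^{\jam})$ by \eqref{eq_speed}. Therefore
\begin{equation}\label{eq_future}
\Big|\E\Big[\int_\tau^TX_k\dd t\,\Big|\,\mathcal F_\tau\Big]\Big|\le B.
\end{equation}

Writing $Q_k(t)=Q_k(0)+\int_0^t\dot Q_k(\tau)\dd\tau$ and exchanging the order of integration gives \eqref{eq_fubini}. In that identity, $\dot Q_k(\tau)=G_k(\Phi(\tau))$ is $\mathcal F_\tau$-measurable and at most $U_k$ in absolute value. Taking expectations and using \eqref{eq_future}, we obtain
\[
\E\int_0^TQ_kX_k\dd t\le B\big(Q_k(0)+U_kT\big).
\]
Substitution into \eqref{eq_energy} yields
\[
-\bar D^{\fc}\int_0^T\E\Big[\sum_kQ_k\Big]\dd t\le C_0+B\sum_kQ_k(0)+d\,T.
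\]
Divide by $-\bar D^{\fc}T$ and let $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm_pc}}\label{app_pc}
The terms of $D_k^{\pc}$ with $j<k$ telescope:
\begin{equation}\label{eq_tel}
\sum_{j<k}\gamma_{j,k}(G_j+l_jH_j)=\sum_{j<k}\gamma_{j,k}\alpha_j-\beta_{k-1}f_{k-1}.
\end{equation}
This is zero for $k=1$. For $k\ge2$ it is nonnegative at $n=\underline n$, because iterating \eqref{eq_low0} gives $f_{k-1}\le v_{k-1}\underline n_{k-1}\le\sum_{j<k}\gamma_{j,k-1}\alpha_j$.

Suppose that $a_k(\hat n_k)\le\alpha_k$. The state used in Appendix~\ref{app_adm} has $n=\underline n$, lies in $\mathcal E_k^{\pc}$, and has $G_j\ge0$ for all $j$. The weights with $j\ge k$ vanish there, so $D_k^{\pc}\ge0$ in every mode. This contradicts $\bar D^{\pc}<0$. Hence $a_k(\hat n_k)>\alpha_k$ for all $k$, and \eqref{eq_adm} follows from \eqref{eq_low}.

Let $k\ge2$. By \eqref{eq_tel}, the variables $(q_j,n_j)_{j<k}$ enter $D_k^{\pc}$ only through the term $-(1-\rho_k)\beta_{k-1}f_{k-1}$. Among those variables, this term depends only on $n_{k-1}$, and on $\mathcal E_k$ it is nonincreasing in $n_{k-1}$. By \eqref{eq_adm}, $n_{k-1}\ge\underline n_{k-1}$ on $\mathcal E_k$. So $D_k^{\pc}$ has the same maximum over $\mathcal E_k$ as over $\mathcal E_k^{\pc}$. For $k=1$ the two sets coincide.

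Given \eqref{eq_adm}, Appendix~\ref{app_fc} uses only two properties of the weights: they are Lipschitz, and they lie in $[0,1]$ on $\mathcal E_k$. It therefore applies unchanged, with $h_k$ built from the weights of $D_k^{\pc}$. \qed

\subsection{Proof of Lemma~\ref{lmm_adm}}\label{app_adm}
Suppose that $a_k(\hat n_k)\le\alpha_k$. Then \eqref{eq_low} gives $\hat n_k\le\underline n_k$, and so $a_k(\underline n_k)\le\alpha_k$. Consider the state with $n=\underline n$, $q_k=1$ and all other buffers empty. It lies in $\mathcal E_k$ and has $G_j\ge0$ for all $j$. At this state $\rho_j=0$ for $j\ge2$, while
\[
G_1+l_1H_1=\alpha_1-f_1\ge\alpha_1-v_1\underline n_1\ge0.
\]
Thus $D_{k,s}\ge0$ for every $s$, which contradicts $\bar D^{\fc}<0$. Hence $a_k(\hat n_k)>\alpha_k$, and \eqref{eq_low} then gives $\underline n_k\le\hat n_k$. \qed

\subsection{Proof of Lemma~\ref{lmm_den}}\label{app_den}
Both sides of the estimate use one observation. Fix $t>0$, and let $y\le n_k^{\jam}$ be absolutely continuous on $[0,t]$ with $y(t)>0$. Take the smallest $t_0\ge0$ such that $y>0$ on $(t_0,t]$; then $t_0=0$ or $y(t_0)=0$. If $\dot y\le-\omega y+\eta$ on $(t_0,t]$ for a constant $\omega>0$, integration gives
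\begin{equation}\label{eq_comp}
y(t)\le n_k^{\jam}e^{-\omega t}+\int_0^te^{-\omega(t-\tau)}\eta(\tau)\dd\tau.
\end{equation}
The right side is again at most a function $\eta(t)$.

\emph{Lower boundary.} We use induction on $k=1,\dots,K$. Let $b$ be the left endpoint of $\mathcal N_k(Q_k(t))$, put $y:=b-N_k$, and suppose that $y(t)>0$. On $(t_0,t]$ we have $N_k<b\le\hat n_k$, so $r_k\ge\alpha_k$ by \eqref{eq_adm}, and $Q_k$ is nonincreasing. If $Q_k(t)>0$, the buffer is therefore nonempty on the whole interval, and $r_k\ge a_k(\hat n_k)$ there. For either value of $b$, \eqref{eq_low} now gives $c_k+r_k\ge v_kb$ on $(t_0,t]$. Moreover, $\sigma_k(N_k)\ge F_k^{\max}\ge v_kb$ there, by \eqref{eq_fun}. For $k\ge2$, the induction hypothesis gives $N_{k-1}\ge\underline n_{k-1}-\eta$ at all times. Hence $I_k\ge v_kb-\eta$ by \eqref{eq_in}. Since $f_k\le v_kN_k$,
\[
l_k\dot y=f_k-I_k\le-v_ky+\eta,
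\]
and \eqref{eq_comp} applies.

\emph{Upper boundary.} We use induction on $k=K,\dots,1$. Put $y:=N_k-\tilde n_k$ and suppose that $y(t)>0$. On $(t_0,t]$ we have $v_kN_k\ge F_k^{\max}$. If $\beta_k>0$, the lower estimate and the induction hypothesis place $N_{k+1}$ within $\eta$ of $[\underline n_{k+1},\tilde n_{k+1}]$. Since $r_{k+1}\le a_{k+1}(N_{k+1})$ and $\sigma_{k+1}-a_{k+1}$ is Lipschitz, this gives $\sigma_{k+1}(N_{k+1})-r_{k+1}\ge R_{k+1}-\eta$. Whether or not $\beta_k>0$, \eqref{eq_up} thus yields $f_k\ge\sigma_k(\tilde n_k)-\eta$ on $(t_0,t]$. Since $I_k\le\sigma_k(N_k)$,
\[
l_k\dot y=I_k-f_k\le-w_ky+\eta,
\]
and \eqref{eq_comp} applies again. \qed

\begin{thebibliography}{9}
\bibitem{tjka}
Y.~Tang, L.~Jin, A.~A. Kurzhanskiy and S.~Amin.
Resilient ramp control for highways facing stochastic perturbations.
arXiv:2104.10823, 2021.

\bibitem{daganzo}
C.~F. Daganzo.
The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory.
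\emph{Transportation Research Part B}, 28(4):269--287, 1994.

\bibitem{ja}
L.~Jin and S.~Amin.
Analysis of a stochastic switching model of freeway traffic incidents.
\emph{IEEE Transactions on Automatic Control}, 64:1093--1108, 2019.

\bibitem{mt}
S.~P. Meyn and R.~L. Tweedie.
Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes.
\emph{Advances in Applied Probability}, 25(3):518--548, 1993.

\bibitem{tj}
Y.~Tang and L.~Jin.
Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions.
arXiv:2004.00159, version of April 2020.

\bibitem{km}
P.~R. Kumar and S.~P. Meyn.
Stability of queueing networks and scheduling policies.
\emph{IEEE Transactions on Automatic Control}, 40(2):251--260, 1995.

\bibitem{mm}
S.~Mou and S.~T. Maguluri.
Heavy traffic queue length behaviour in a switch under Markovian arrivals.
arXiv:2006.06150, 2020.

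\bibitem{bk}
R.~Buche and H.~J. Kushner.
Control of mobile communication systems with time-varying channels via stability methods.
\emph{IEEE Transactions on Automatic Control}, 49(11):1954--1962, 2004.

\bibitem{ghh}
I.~Grosof, Y.~Hong and M.~Harchol-Balter.
Analysis of Markovian arrivals and service with applications to intermittent overload.
arXiv:2405.04102, 2024.
\end{thebibliography}

\end{document}
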